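\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\CS}{CS}

\title{Scoring the Market: Segmentation under Multidimensional Screening with Quadratic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What should a seller know about consumers whose tastes differ along several dimensions? We study market segmentation in the Rochet--Chon\'e model, with linear utility, quadratic costs, tastes of finite variance, and any number of product attributes. Under any segmentation, consumer surplus is at most half the gap between first-best surplus and the largest excess of profit over consumer surplus that a single menu can generate. This bound is attained in every regular market: one with a positive density on a convex set, in which global incentive constraints do not bind in that single-menu problem. We prove that all nondegenerate multivariate normal markets are regular. So are Student markets with finite variance, and a family with independent positive tastes that includes the exponential. In a regular market, the seller needs to learn only one number about each buyer. It responds with a common price schedule and a fixed fee that depends on this score. Almost every buyer is served. With two or more attributes, consumer surplus and profit are both strictly higher than without segmentation. For the normal and the independent families, the construction yields the entire Pareto frontier.
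\end{abstract}

\section{Introduction}

An intermediary that holds consumer data decides which buyers a seller can tell apart. The seller then designs a menu for each group it observes. Disclosure therefore determines both what is produced and who keeps the gains. When buyers differ only in their willingness to pay for quality, the disclosure policy that is best for them is now well understood \citep{BHW,Kyriazis}. Most products, however, have several attributes, and consumer data are valuable largely because buyers weigh these attributes differently.

Consider a marketplace for cloud services. One customer mainly needs storage, another needs processing power, and a third needs both. A provider that cannot distinguish them degrades its cheaper plans so that large customers will not switch to them. Which attribute it degrades depends on which customers might switch. A marketplace acting for customers must therefore choose the direction of each distortion as well as its size. It faces a further difficulty: even for one group of customers, the provider's best menu is rarely known. How much can consumers gain from segmentation, and how detailed must the disclosed data be?

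We answer these questions in the linear-quadratic model of \citet{RC}, for a class of markets that includes every nondegenerate normal distribution in every dimension. The answer comes from one auxiliary problem. Imagine a seller who must offer a single menu and who maximizes profit \emph{minus} consumer surplus. If $W$ denotes first-best surplus, then
\begin{equation}\label{eq:headline}
 \max_{\text{segmentations}}\CS
 =\frac12\Bigl[W-\max_{\text{single menus}}(\Pi-\CS)\Bigr].
\end{equation}
At every consumer-optimal segmentation, a buyer receives the midpoint of her efficient product and the product that this auxiliary seller would give her.

We establish the result in three steps. Theorem~\ref{thm:bound} shows that the right-hand side of \eqref{eq:headline} bounds consumer surplus for every distribution with finite variance. Theorem~\ref{thm:score} attains the bound when the market is \emph{regular}, meaning that it has a positive density on a convex set and the first-order approach is valid in the auxiliary problem. Such a hypothesis could be of little use, since the first-order approach often fails with multidimensional types. Theorem~\ref{thm:regular} proves it for normal markets with arbitrary means and nonsingular covariances, for Student markets with finite variance, and for independent tastes from a family containing the exponential, Erlang, and half-normal distributions. For the normal and the independent families, we also obtain the greatest consumer surplus at every feasible profit.

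The optimal policy in a regular market discloses a single number, however many attributes there are. Given this score, the seller is free to redesign its entire product line. It chooses instead to post the same price schedule to everyone and to vary only a fixed fee. Almost all buyers trade, and buyers with different tastes buy different products. With at least two attributes, both consumer surplus and profit strictly increase. This last conclusion differs from the one-dimensional case, in which sufficiently elastic demand makes every segmentation harmful to consumers \citep{BHW}.

The main difficulty is to find segments that add up to the given market and whose optimal menus can be determined. With one attribute, segments can be built by working down from the highest type. There is no such order here. We instead treat the desired distortions as a vector field on the space of tastes and follow its trajectories. We show that the market is exactly a mixture of exponential distributions along these trajectories, and that the desired distortions are optimal for the seller on each of them. The resulting menus differ only by a constant, which allows the trajectories to be pooled by a score. To prove regularity, we approximate the auxiliary problem by optimal stopping problems whose value functions are convex.

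Our results have three limits. Costs are quadratic. Some restriction on the market is needed: with two attributes and three types, the bound can be unattainable. Finally, we take buyers' own information as given for most of the paper. We show that when the prior is regular, learning policies with independent errors cannot improve on full revelation, but we do not solve the multidimensional problem with unrestricted learning.

\subsection{Related literature}

Our starting point is \citet{Kyriazis}, who studies learning and segmentation in the model of \citet{MR}, extending the buyer-optimal learning problem of \citet{RS}. He bounds the designer's payoff by noting that the seller could add a quality upgrade in every segment, and he certifies optimality using a nondecreasing multiplier. Theorem~\ref{thm:bound} is a multidimensional version of this argument, in which the upgrade is an entire menu. His construction attaining the bound relies on the ordering of types, and Proposition~\ref{prop:gap} shows that its conclusion can fail with two attributes.

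The other closest paper is \citet{BHW}. They characterize consumer-optimal segmentation for one-dimensional types and general convex costs. They show that a type receives the same quality in every segment. Under log-concavity conditions, their segments are nested intervals and prices differ only by a fixed fee. These two properties are therefore theirs in one dimension, and we claim nothing new for that case. Our contribution is to solve the problem when types and products are both multidimensional. \citet{BBM} treat a single indivisible good. For several products, \citet{HS22} determine when consumers can receive all first-best surplus in excess of unsegmented profit, and \citet{HS23} show that some Pareto improvement generically exists in inefficient markets with finitely many products. Neither determines maximal consumer surplus when the first-best benchmark is out of reach.

We also draw on the theory of multidimensional screening. \citet{RC} study the relaxed problem that drops the convexity constraint, and show that its solution is often infeasible. Recent work analyzes the resulting bunching and free boundaries on bounded domains \citep{MRZ,CFZ}. We are not aware of an earlier proof that the relaxation is valid for general normal types. Solving a screening problem along curves goes back to \citet{Wilson} and \citet{Armstrong}; see also \citet{HH}. There the curves certify a mechanism for one market. Here they are the segments, and they are generated by the solution of a different screening problem. Decomposing a flow into paths is in the spirit of \citet{Smirnov}. Our proof of regularity combines two classical ideas: penalization of obstacle problems \citep{BL}, and preservation of convexity by diffusions, familiar from option pricing \citep{EJS}.

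\section{Model}

A product is a vector of attributes $x\in\R^d$ and costs $|x|^2/2$ to produce. A buyer of type $y\in\R^d$ who pays $t$ for it obtains $y\cdot x-t$. Her outside option is $(x,t)=(0,0)$. The type is her expected taste vector given her information.

A \emph{market} is a distribution of types with finite second moment. The aggregate market is $G$, the random type is $Y\sim G$, and first-best surplus is $W=\E|Y|^2/2$. We call $G$ \emph{continuous} if it has a density $f$ that is positive on an open convex set $\Omega$ and zero elsewhere. Any cost $x^\top Cx/2$ with $C$ positive definite reduces to ours by a linear change of coordinates, which preserves the normal and Student families.

\paragraph{Timing.}
A designer commits to a \emph{segmentation}: a joint distribution of $Y\sim G$ and a label $S$ with values in a standard Borel space. The seller observes $S$ and offers a profit-maximizing menu for the conditional distribution of $Y$. The buyer knows $Y$ and chooses from that menu. We write $X$ for the product she buys, and $\CS$ and $\Pi$ for expected consumer surplus and profit. The seller's response is taken to be jointly measurable in the label and the type.

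\paragraph{The designer.}
For $\lambda\in[0,1]$, the designer's objective is
\[
 J_\lambda=(1-\lambda)\CS+(1-2\lambda)\Pi .
\]
For $\lambda<1$, this is a positive multiple of $\CS+\beta\Pi$ with $\beta=(1-2\lambda)/(1-\lambda)$. Thus $\lambda=1/2$ corresponds to consumer surplus and $\lambda=0$ to total surplus. Weights above $1/2$ penalize profit. We use them to find maximal consumer surplus at low profit levels.

\subsection{Screening}

A \emph{mechanism} for a market $F$ consists of a Borel rent function $u\in L^1(F)$ and a Borel allocation $x\in L^2(F;\R^d)$ such that
\[
 u(y)\ge0,\qquad u(y')\ge u(y)+x(y)\cdot(y'-y)
\]
for all $y,y'$ in some set of full $F$-measure. Type $y$ pays $y\cdot x(y)-u(y)$. Lotteries are unnecessary because utility is linear and cost is convex. Sums and nonnegative multiples of mechanisms are mechanisms.

For $\lambda\in(0,1]$, consider
\begin{equation}\label{eq:aux}
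 A_\lambda(F)=\min_{(u,x)}\ \E_F\Bigl[u(Y)+\frac\lambda2|Y-x(Y)|^2\Bigr].
\end{equation}
At $\lambda=1$, the objective is first-best surplus minus profit, so this is the seller's problem. For $\lambda<1$, it is the problem of an auxiliary seller who maximizes $\Pi-(1/\lambda-1)\CS$. The following facts are standard. We prove them in Appendix~\ref{app:bound} because segments need not have densities.

\begin{lemma}[Optimal mechanisms]\label{lem:foc}
Fix a market $F$ and $\lambda\in(0,1]$.
\begin{enumerate}
\item[(i)] Problem \eqref{eq:aux} has a solution, and its allocation is unique almost surely. Some solution is defined on all of $\R^d$, with $u$ convex, $0\le u(y)\le|y|^2/2$, and $x(y)\in\partial u(y)$. For such a function $u$, every $p\in\partial u(y)$ satisfies $|y-p|\le|y|$.
\item[(ii)] A mechanism $(u,x)$ is a solution if and only if
\begin{equation}\label{eq:foc}
 \E_F\bigl[u'(Y)-\lambda(Y-x(Y))\cdot x'(Y)\bigr]\ge0
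\end{equation}
for every mechanism $(u',x')$, with equality when $(u',x')=(u,x)$.
\end{enumerate}
\end{lemma}

\section{A Bound for Every Market}

Fix $\lambda$. Let $(K,k)$ be a solution of \eqref{eq:aux} for the aggregate market, defined on $\R^d$ as in Lemma~\ref{lem:foc}(i). At $\lambda=0$, set $K=0$, $k=0$, and $A_0=0$. Define
\begin{equation}\label{eq:objects}
\begin{gathered}
 x_\lambda(y)=(1-\lambda)y+\lambda k(y),\qquad
 D(y)=y-x_\lambda(y),\\
 P(y)=(1-\lambda)\frac{|y|^2}{2}+\lambda K(y).
\end{gathered}
\end{equation}
The allocation $x_\lambda$ averages the efficient and auxiliary allocations, and $D$ is its distortion. The function $P$ is strongly convex when $\lambda<1$, and $x_\lambda(y)\in\partial P(y)$.

\begin{theorem}[An upper bound on the value of segmentation]\label{thm:bound}
Fix any market $G$ and $\lambda\in[0,1]$, and put $\overline J_\lambda=(1-2\lambda)W+\lambda A_\lambda(G)$. Every segmentation satisfies
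\begin{equation}\label{eq:bound}
 J_\lambda\le\overline J_\lambda-\frac12\E|X-x_\lambda(Y)|^2 .
\end{equation}
It attains $\overline J_\lambda$ if and only if $X=x_\lambda(Y)$ almost surely. In particular, $\CS\le A_{1/2}(G)$, which is the right-hand side of \eqref{eq:headline}.
\end{theorem}

The reason is that the seller can add a small multiple of any aggregate mechanism to its menu in every segment. This addition cannot raise profit, which restricts the distortions that any segmentation can sustain. The mechanism $(K,k)$ supplies the restriction that matters at weight $\lambda$. Inequality \eqref{eq:bound} also shows that a policy close to the bound must induce an allocation close to $x_\lambda$.

\section{Optimal Segmentation}

It remains to make the true seller choose $x_\lambda$. In a continuous market, $k=\nabla K$ almost surely, and incentive compatibility amounts to convexity of the rent function. We ask that this constraint not bind in the auxiliary problem.

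\begin{definition}[Regular markets]
A continuous market is \emph{regular at} $\lambda\in(0,1]$ if
\begin{equation}\label{eq:regular}
 \ell(\varphi):=\E\bigl[\varphi(Y)-D(Y)\cdot\nabla\varphi(Y)\bigr]\ge0
 \quad\text{for every nonnegative }\varphi\in C_c^\infty(\R^d).
\end{equation}
\end{definition}

Here $\ell(\varphi)$ is the derivative of the objective in \eqref{eq:aux} when rents change from $K$ to $K+\varepsilon\varphi$. Regularity says that such a change would not help even if it were allowed to violate convexity. It is a condition on the aggregate market alone. The designer remains free to create irregular segments.

\subsection{Scores and fees}

A segmentation has a \emph{common tariff} if there are a price schedule $p$ and fees $\tau(s)$ such that the seller's optimal mechanism in segment $s$ results from offering each product $x$ at $p(x)+\tau(s)$, together with the outside option.

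\begin{theorem}[Optimal segmentation of a regular market]\label{thm:score}
Let $G$ be continuous and fix $\lambda\in(0,1)$.
\begin{enumerate}
\item[(i)] \emph{One score suffices.} If $G$ is regular at $\lambda$, the maximum of $J_\lambda$ over all segmentations is $\overline J_\lambda$. It is attained with a label $S\in[0,\infty)$. After observing $S=s$, the seller optimally offers each product $x$ at the price
\begin{equation}\label{eq:tariff}
 \max_{y}\{x\cdot y-P(y)\}+\frac{1-\lambda}{2}s^2 .
\end{equation}
\item[(ii)] \emph{Products and participation.} If $G$ is regular at $\lambda$, every optimal segmentation has $X=x_\lambda(Y)$ almost surely. The map $x_\lambda$ is one-to-one, so almost every buyer purchases a nonzero product.
\item[(iii)] \emph{Converse.} If a segmentation with a common tariff attains $\overline J_\lambda$, then $G$ is regular at $\lambda$.
\end{enumerate}
\end{theorem}

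The seller distorts a buyer's product to reduce the rents of other buyers who might take it. For the distortion at $y$ to be $D(y)$, those buyers should lie in the direction $D(y)$ from $y$. This suggests following the path
\[
 \dot y_t=D(y_t),\qquad y_0=b,
\]
and forming a segment in which position $t$ along the path has density $e^{-t}$. The inverse hazard rate of $t$ is one. The virtual type at $y_t$ is therefore $y_t-\dot y_t=x_\lambda(y_t)$, which is the product we want the seller to supply.

Three things could go wrong. First, the paths might not add up to $G$. Under regularity, $\ell$ is integration against a probability measure $\nu$, and we show that drawing the starting point $b$ from $\nu$ reproduces $G$ exactly. Second, the paths bend, so local incentive constraints need not imply global ones. They do here because $x_\lambda$ is the gradient of the convex function $P$. Third, a buyer far along a path might prefer not to participate. We show that her rent $P(y_t)-P(b)$ is at least $K(y_t)\ge0$.

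Starting points are types to whom the auxiliary seller leaves no rent. Hence $P(b)=(1-\lambda)|b|^2/2$, and the seller's response depends on a path only through $|b|$. This is the score. It is in general a random function of the buyer's type. Telling the seller the whole vector $b$ would change nothing.

\subsection{Which markets are regular?}

\begin{theorem}[Three families of regular markets]\label{thm:regular}
Let $d\ge1$, let $\mu\in\R^d$, and let $\Sigma$ be positive definite.
\begin{enumerate}
\item[(i)] The normal market $N(\mu,\Sigma)$ is regular at every $\lambda\in(0,1]$.
\item[(ii)] The Student market with location $\mu$, scale matrix $\Sigma$, and $r>2$ degrees of freedom is regular at every $\lambda\in[1/r,1]$.
\item[(iii)] Suppose the coordinates of $Y$ are independent, with densities on $(0,\infty)$ proportional to
\[
 y_i^{\alpha_i-1}\exp\{-(y_i/\sigma_i)^{\gamma_i}\},
 \qquad \alpha_i\ge1,\quad 1\le\gamma_i\le2,\quad\sigma_i>0 .
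\]
The market is regular at every $\lambda\in(0,1]$, and $k\ge0$ almost surely.
\end{enumerate}
In all three cases, \eqref{eq:headline} holds and a score maximizes consumer surplus.
\end{theorem}

At $\lambda=1$, the theorem validates the first-order approach for the ordinary monopolist in these markets. In case (iii), it also shows that restricting products to $\R^d_+$ leaves the solution unchanged. The optimal allocation is nonnegative, and the proof of Theorem~\ref{thm:bound} only requires that the seller be able to rescale its mechanism and add $(K,k)$.

To see why normal markets are regular, drop convexity from \eqref{eq:aux}. What remains is the obstacle problem associated with an optimal stopping problem. The state moves as an Ornstein--Uhlenbeck process with stationary distribution $G$. Until it is stopped, it yields the flow payoff
\[
 y^\top\Sigma^{-1}(y-\mu)-d-1/\lambda .
\]
This payoff is convex, and each sample path is an affine function of its starting point. Every stopping rule based on the shocks thus has a convex value, and so does the best one. Convexity holds without being imposed. Appendix~\ref{app:regular} gives the proof through a penalized problem. In case (ii), paths are again affine after a change of clock. In case (iii), they are convex and increasing.

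\subsection{Gains and the Pareto frontier}

\begin{corollary}[Strict gains with several attributes]\label{cor:gain}
Let $d\ge2$ and let $G$ be regular at $1/2$. Every consumer-optimal segmentation yields strictly more consumer surplus and strictly more profit than the unsegmented market.
\end{corollary}

If no segmentation were needed, every path would have to start at the type with the lowest rent. One path can sweep out a one-dimensional market. It cannot sweep out a market with a density in higher dimensions.

Write $C_\lambda=\E[(Y-x_\lambda(Y))\cdot x_\lambda(Y)]$ and $\Pi_\lambda=\E|x_\lambda(Y)|^2/2$. These are the payoffs of any segmentation that induces $x_\lambda$. Perfect discrimination gives $(C_0,\Pi_0)=(0,W)$, and the unsegmented market gives $(C_1,\Pi_1)$.

\begin{corollary}[The frontier]\label{cor:frontier}
Suppose $G$ is regular at every $\lambda\in(0,1)$, as in Theorem~\ref{thm:regular}(i) and (iii). The path $(C_\lambda,\Pi_\lambda)$ is continuous on $[0,1]$, and the set of attainable profits is $[\Pi_1,W]$. Maximal consumer surplus at profit $\Pi_\lambda$ is $C_\lambda$. The Pareto frontier is exactly the part of the path with $\lambda\in[0,1/2]$.
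\end{corollary}

\paragraph{An example.}
For two independent standard normal tastes, the paths are rays and the solution is explicit:
\begin{equation}\label{eq:example}
 x_\lambda(y)=\max\{1-\lambda,\ 1-|y|^{-2}\}\,y .
\end{equation}
First-best surplus is one. The consumer-optimal score raises consumer surplus by about $19\%$ and profit by about $10\%$.
\begin{center}
\begin{tabular}{lccc}
\toprule
 &Consumer surplus&Profit&Participation\\
\midrule
No segmentation&$0.3266$&$0.4432$&$0.6065$\\
Consumer-optimal score&$0.3903$&$0.4888$&$1$\\
\bottomrule
\end{tabular}
\end{center}
The theorems do not require this symmetry. For a general mean and covariance, the paths are determined by the solution of the convex program \eqref{eq:aux}.

\section{Learning and Discrete Markets}

\subsection{Learning with independent errors}

Suppose true tastes $V$ have a prior $H$ with finite second moment. As in \citet{Kyriazis}, let the designer choose a private signal for the buyer along with the label, and let $Y$ be the expectation of $V$ given both. Theorem~\ref{thm:bound} applies to the resulting distribution of $Y$. We say that the policy has \emph{independent errors} if $V-Y$ is independent of $Y$. An example is any signal that is jointly normal with $V$, combined with any segmentation based on that signal.

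\begin{proposition}[Full revelation and independent errors]\label{prop:learning}
Let $H$ be regular at $\lambda\in(0,1/2]$. Among joint policies with independent errors, $J_\lambda$ is maximized by revealing $V$ to the buyer and disclosing the score of Theorem~\ref{thm:score} to the seller.
\end{proposition}

Once the market is optimally segmented, any gain from withholding information must therefore come from errors whose distribution depends on the buyer's estimate.

\subsection{A market in which the bound is not attained}

In one dimension, \citet{Kyriazis} implements the solution of the corresponding relaxed program for every finitely supported distribution. This does not extend to two dimensions.

\begin{proposition}[Three types]\label{prop:gap}
Let $G$ be uniform on $\{(1,1),(4,2),(4,6)\}$. Then $A_{1/2}(G)=1/2$, but every segmentation gives $\CS<1/2$.
\end{proposition}

To distort the lowest product in the required direction, the seller must be concerned that both other types will take it. But when both are present, the highest type strictly prefers the middle product to the lowest. In one dimension all distortions point the same way, so this conflict does not arise.

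\section{Conclusion}

With quadratic costs, consumer-optimal segmentation of a regular market reduces to a single screening problem in which rents count against the seller twice. The reduction applies to normal tastes with any mean and nonsingular covariance. An intermediary can attain the optimum by disclosing one number, and the seller uses that number only to set a fee. With several attributes, consumers in such a market are strictly better off on average under this policy than under a ban on disclosure. Optimal segmentation under other costs or in irregular markets, and its combination with unrestricted learning, remain open when tastes are multidimensional.

\begin{thebibliography}{99}
\bibitem[Armstrong(1996)]{Armstrong} Armstrong, M. (1996). Multiproduct nonlinear pricing. \emph{Econometrica} 64, 51--75.
\bibitem[Bensoussan and Lions(1982)]{BL} Bensoussan, A., and J.-L. Lions (1982). \emph{Applications of Variational Inequalities in Stochastic Control}. North-Holland.
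\bibitem[Bergemann, Brooks, and Morris(2015)]{BBM} Bergemann, D., B. Brooks, and S. Morris (2015). The limits of price discrimination. \emph{American Economic Review} 105, 921--957.
\bibitem[Bergemann, Heumann, and Wang(2026)]{BHW} Bergemann, D., T. Heumann, and M. C. Wang (2026). Screening and segmenting: A consumer surplus perspective. \emph{American Economic Review} 116, 3768--3801.
\bibitem[Brezis(1973)]{Brezis} Brezis, H. (1973). \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland.
\bibitem[C\'epa(1998)]{Cepa} C\'epa, E. (1998). Probl\`eme de Skorohod multivoque. \emph{Annals of Probability} 26, 500--532.
\bibitem[Chen, Figalli, and Zhang(2026)]{CFZ} Chen, S., A. Figalli, and Y. R.-Y. Zhang (2026). Global regularity and free boundary geometry in the planar Chon\'e--Rochet model. arXiv:2603.21196.
\bibitem[El Karoui et al.(1998)]{EJS} El Karoui, N., M. Jeanblanc-Picqu\'e, and S. E. Shreve (1998). Robustness of the Black and Scholes formula. \emph{Mathematical Finance} 8, 93--126.
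\bibitem[Fukushima, Oshima, and Takeda(2011)]{FOT} Fukushima, M., Y. Oshima, and M. Takeda (2011). \emph{Dirichlet Forms and Symmetric Markov Processes}, 2nd ed. De Gruyter.
\bibitem[Haghpanah and Hartline(2015)]{HH} Haghpanah, N., and J. Hartline (2015). Reverse mechanism design. \emph{Proceedings of the 16th ACM Conference on Economics and Computation}.
\bibitem[Haghpanah and Siegel(2022)]{HS22} Haghpanah, N., and R. Siegel (2022). The limits of multiproduct price discrimination. \emph{American Economic Review: Insights} 4, 443--458.
\bibitem[Haghpanah and Siegel(2023)]{HS23} Haghpanah, N., and R. Siegel (2023). Pareto-improving segmentation of multiproduct markets. \emph{Journal of Political Economy} 131, 1546--1575.
\bibitem[Kyriazis(2026)]{Kyriazis} Kyriazis, P. (2026). Shaping the menu: Information design under screening. arXiv:2610.14225.
\bibitem[McCann, Rankin, and Zhang(2024)]{MRZ} McCann, R. J., C. Rankin, and K. S. Zhang (2024). The monopolist's free boundary problem in the plane. arXiv:2412.15505.
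\bibitem[Mussa and Rosen(1978)]{MR} Mussa, M., and S. Rosen (1978). Monopoly and product quality. \emph{Journal of Economic Theory} 18, 301--317.
\bibitem[Rochet and Chon\'e(1998)]{RC} Rochet, J.-C., and P. Chon\'e (1998). Ironing, sweeping, and multidimensional screening. \emph{Econometrica} 66, 783--826.
\bibitem[Roesler and Szentes(2017)]{RS} Roesler, A.-K., and B. Szentes (2017). Buyer-optimal learning and monopoly pricing. \emph{American Economic Review} 107, 2072--2080.
\bibitem[Smirnov(1994)]{Smirnov} Smirnov, S. K. (1994). Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows. \emph{St.\ Petersburg Mathematical Journal} 5, 841--867.
\bibitem[Wilson(1993)]{Wilson} Wilson, R. (1993). \emph{Nonlinear Pricing}. Oxford University Press.
\end{thebibliography}

\newpage
\section*{\LARGE Appendix}
\appendix

\section{Screening and the upper bound}\label{app:bound}

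\subsection{Proof of Lemma~\ref{lem:foc}}

Let $\mathcal U$ be the set of convex functions on $\R^d$ with $0\le u(y)\le|y|^2/2$. If $u\in\mathcal U$ and $p\in\partial u(y)$, then $|p|^2/2\ge u(p)\ge u(y)+p\cdot(p-y)$. Hence
\begin{equation}\label{eq:profitable}
 y\cdot p-|p|^2/2\ge u(y)\ge0 .
\end{equation}
Thus $|y-p|\le|y|$, and selling $p$ to type $y$ at rent $u(y)$ yields nonnegative profit.

Take any mechanism and delete all contracts priced below cost. Let $\widetilde u(y)$ be the supremum of type $y$'s utility over the remaining contracts and the outside option. Then $\widetilde u\in\mathcal U$ and $\widetilde u\le u$ almost surely. Types whose contracts remain keep their products and rents. Assign every other type the element of $\partial\widetilde u(y)$ of least norm. By \eqref{eq:profitable}, profit from almost every type weakly rises. The integrand in \eqref{eq:aux} equals $\lambda(|y|^2/2-\text{profit})+(1-\lambda)u$, so it weakly falls.

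We may therefore take a minimizing sequence $(u_n,x_n)$ with $u_n\in\mathcal U$. The midpoint of two mechanisms is a mechanism. Its objective is below the average of theirs by $\frac\lambda8\E_F|x_n-x_{n'}|^2$. Hence the allocations of any minimizing sequence are Cauchy in $L^2(F)$, and the optimal allocation is unique. Along a subsequence, $x_n\to x$ almost surely and $u_n\to u\in\mathcal U$ locally uniformly. Then $x\in\partial u$ almost surely, and everywhere after a change on a null set. Dominated convergence shows that $(u,x)$ is optimal. This proves (i).

The objective is convex, the mechanisms form a convex cone, and the left-hand side of \eqref{eq:foc} is the derivative in direction $(u',x')$. Part (ii) is the first-order condition for minimization over a cone. \qed

\subsection{Proof of Theorem~\ref{thm:bound}}

Almost every segment has a finite second moment, and $(K,k)$ is a mechanism for each such segment. Apply Lemma~\ref{lem:foc}(ii), with weight one, in each segment and average. The equality and the inequality give
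\begin{equation}\label{eq:segfoc}
 \CS=\E[(Y-X)\cdot X],\qquad \E[K(Y)-(Y-X)\cdot k(Y)]\ge0 .
\end{equation}
All terms are integrable because $|X|\le2|Y|$. Since $\CS+\Pi=\E[Y\cdot X-|X|^2/2]$, we also have $\Pi=\E|X|^2/2$. Consequently
$J_\lambda=\E[(1-\lambda)Y\cdot X-|X|^2/2]$.
Expanding squares gives the identity
\begin{align*}
 (1-\lambda)y\cdot z-\frac{|z|^2}{2}
 ={}&(1-2\lambda)\frac{|y|^2}{2}+\lambda\Bigl[K+\frac\lambda2|y-k|^2\Bigr]\\
 &-\frac12|z-x_\lambda|^2-\lambda\bigl[K-(y-z)\cdot k\bigr],
\end{align*}
where $K$, $k$, and $x_\lambda$ are evaluated at $y$. Set $(y,z)=(Y,X)$ and take expectations. By \eqref{eq:segfoc}, the last term contributes a nonpositive amount, which proves \eqref{eq:bound}.

Attaining $\overline J_\lambda$ thus requires $X=x_\lambda(Y)$. Conversely, if $X=x_\lambda(Y)$, then $Y-X=\lambda(Y-k(Y))$. The last term then has expectation zero by the equality in Lemma~\ref{lem:foc}(ii) for $(K,k)$, so the bound is attained.

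Finally, for a single mechanism with payoffs $(\CS,\Pi)$, the objective in \eqref{eq:aux} at $\lambda=1/2$ is $\CS+(W-\CS-\Pi)/2$. Minimizing gives the right-hand side of \eqref{eq:headline}. \qed

\section{The optimal score}\label{app:score}

In the first two subsections, $G$ is regular at $\lambda\in(0,1)$. By Lemma~\ref{lem:foc}(i), $|D(y)|\le\lambda|y|$.

\subsection{Starting points and paths}

Let $\mathcal L$ be the set of nonnegative locally Lipschitz functions $\varphi$ on $\R^d$ for which $\varphi(Y)+|Y||\nabla\varphi(Y)|$ is integrable. Since $G$ has a density, $\ell$ is defined on $\mathcal L$. This set contains $K$, $P$, and all nonnegative bounded Lipschitz functions.

\begin{lemma}[The distribution of starting points]\label{lem:nu}
There is a probability measure $\nu$, concentrated on $\overline\Omega\cap\{K=0\}$, such that $\ell(\varphi)=\int\varphi\dd\nu$ for every $\varphi\in\mathcal L$.
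\end{lemma}

\begin{proof}
By \eqref{eq:regular}, $\ell$ is a nonnegative distribution, so it is represented on $C_c^\infty(\R^d)$ by a Radon measure $\nu\ge0$. This measure vanishes outside $\overline\Omega$. The mollifications of a compactly supported Lipschitz function converge uniformly, and their gradients converge boundedly almost everywhere. The representation therefore extends to such functions.

Let $\eta$ be smooth and nonincreasing, equal to one on $[0,1]$ and zero on $[2,\infty)$, and put $\eta_R(y)=\eta(|y|/R)$. Then $|D\cdot\nabla\eta_R|\le2\|\eta'\|_\infty1_{\{|y|\ge R\}}$. For $\varphi\in\mathcal L$, dominated convergence gives $\ell(\eta_R\varphi)\to\ell(\varphi)$ as $R\to\infty$, while monotone convergence gives $\int\eta_R\varphi\dd\nu\to\int\varphi\dd\nu$. Taking $\varphi=1$ shows that $\nu$ has mass one. Taking $\varphi=K$ gives $\int K\dd\nu=\ell(K)=0$, by Lemma~\ref{lem:foc}(ii).
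\end{proof}

We do not assume that $K$ is smooth, so we define paths by
\begin{equation}\label{eq:flow}
 \dot y_t\in\lambda\bigl(y_t-\partial K(y_t)\bigr)\quad\text{for almost every }t\ge0,\qquad y_0=y .
\end{equation}
The operator $\lambda\partial K$ is maximal monotone with domain $\R^d$. For such an operator perturbed by $\lambda$ times the identity, there is a unique locally Lipschitz solution $y_t=\Phi_t(y)$ from every starting point, and
\begin{equation}\label{eq:lip}
 \Phi_{t+h}=\Phi_h\circ\Phi_t,\qquad |\Phi_t(y)-\Phi_t(y')|\le e^{\lambda t}|y-y'|
\end{equation}
\citep[Chapter~III]{Brezis}. Since $|\dot y_t|\le\lambda|y_t|$, we have $|\Phi_h(y)-y|\le(e^{\lambda h}-1)|y|$. If $K$ is differentiable at $y$, its subgradients at nearby points converge to $\nabla K(y)$. Integrating \eqref{eq:flow} then gives
\begin{equation}\label{eq:velocity}
 \lim_{h\downarrow0}\frac{\Phi_h(y)-y}{h}=D(y).
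\end{equation}

\begin{lemma}[The paths reproduce the market]\label{lem:paths}
Let $B\sim\nu$, and let $T$ be an independent exponential variable with mean one. Then $\Phi_T(B)\sim G$.
\end{lemma}

\begin{proof}
Take a bounded Lipschitz function $\chi\ge0$ and set
\[
 \varphi(y)=\int_0^\infty e^{-t}\chi(\Phi_t(y))\dd t .
\]
By \eqref{eq:lip} and $\lambda<1$, $\varphi$ is bounded and Lipschitz, with constant at most $\operatorname{Lip}(\chi)/(1-\lambda)$. Moreover,
\[
 \varphi(y)=\int_0^he^{-t}\chi(\Phi_t(y))\dd t+e^{-h}\varphi(\Phi_h(y)).
\]
At almost every $y$, both $\varphi$ and $K$ are differentiable. Differentiating at $h=0$ and using \eqref{eq:velocity} gives $\varphi-D\cdot\nabla\varphi=\chi$ there. By Lemma~\ref{lem:nu},
\[
 \int\chi\dd G=\ell(\varphi)=\int\varphi\dd\nu=\E\,\chi(\Phi_T(B)).
\]
Such functions $\chi$ determine the distribution.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:score}(i) and (ii)}

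Set $Y=\Phi_T(B)$ and $S=|B|$. By Lemma~\ref{lem:paths}, this is a segmentation of $G$. Let $F_s$ be the distribution of $Y$ given $S=s$, with expectation $\E_s$. For almost every $s$, the market $F_s$ has a finite second moment, and $K$ is differentiable $F_s$-almost surely. The proposed mechanism in segment $s$ is $(u_s,x_\lambda)$, where
\[
 u_s(y)=P(y)-(1-\lambda)s^2/2 .
\]
By convex duality, these are the rents and choices of buyers who accept the tariff \eqref{eq:tariff}.

\paragraph{Incentives and participation.}
The incentive constraints hold because $x_\lambda\in\partial P$. For participation, put $\psi(y)=|y|^2/2-K(y)$, so that $P=(1-\lambda)\psi+K$. Along a path, write $\dot y_t=\lambda(y_t-k_t)$ with $k_t\in\partial K(y_t)$. The function $t\mapsto K(y_t)$ is locally Lipschitz. The subgradient inequality, applied to increments of both signs, shows that its derivative is $k_t\cdot\dot y_t$ almost everywhere. Hence
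\[
 \frac{\dd}{\dd t}\psi(y_t)=\lambda|y_t-k_t|^2\ge0 .
\]
Since $K(B)=0$, we have $P(B)=(1-\lambda)S^2/2$ and
\[
 u_S(Y)=P(Y)-P(B)=(1-\lambda)[\psi(Y)-\psi(B)]+K(Y)\ge K(Y)\ge0 .
\]

\paragraph{Seller optimality.}
Conditional on $S=s$, the time $T$ remains exponential and independent of $B$. For every $h>0$ and Borel $v\ge0$, it follows that
\begin{equation}\label{eq:shift}
 \E_s\,v(\Phi_h(Y))=\E_s\int_h^\infty e^{h-t}v(\Phi_t(B))\dd t\le e^h\,\E_s\,v(Y).
\end{equation}
In particular, $\Phi_h(Y)$ almost surely belongs to any given set of full $F_s$-measure. Let $(u,x)$ be any mechanism for $F_s$. Type $\Phi_h(Y)$ does not gain by imitating $Y$, so \eqref{eq:shift} gives
\[
 (e^h-1)\,\E_s\,u(Y)\ge\E_s[u(\Phi_h(Y))-u(Y)]\ge\E_s[x(Y)\cdot(\Phi_h(Y)-Y)].
\]
Divide by $h$ and let $h\downarrow0$. For $h\le1$, the last integrand divided by $h$ is bounded by a constant times $|x(Y)||Y|$. By \eqref{eq:velocity} and dominated convergence,
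\begin{equation}\label{eq:segmentineq}
 \E_s[u(Y)-D(Y)\cdot x(Y)]\ge0 .
\end{equation}
For the mechanism $(u_s,x_\lambda)$, the average of the left-hand side over $s$ is $\ell(P)-\int P\dd\nu$, which is zero by Lemma~\ref{lem:nu}. Thus \eqref{eq:segmentineq} holds with equality at $(u_s,x_\lambda)$ for almost every $s$. Since $D(y)=y-x_\lambda(y)$, Lemma~\ref{lem:foc}(ii), with weight one, shows that this mechanism maximizes profit.

The segmentation therefore induces $X=x_\lambda(Y)$. By Theorem~\ref{thm:bound}, it attains $\overline J_\lambda$, and every other optimal segmentation induces the same allocation. Finally,
\[
 (x_\lambda(y)-x_\lambda(y'))\cdot(y-y')\ge(1-\lambda)|y-y'|^2,
\]
so $x_\lambda$ is one-to-one and vanishes at no more than one type. \qed

\subsection{Proof of Theorem~\ref{thm:score}(iii)}

Suppose a common tariff $p$ with fees $\tau$ attains the bound, and let $Q(y)=\sup_x\{y\cdot x-p(x)\}$. By Theorem~\ref{thm:bound} and the injectivity of $x_\lambda$, we have $X=\nabla P(Y)\ne0$ almost surely. The buyer's rent is therefore $Q(Y)-\tau(S)$, and $\nabla P(Y)\in\partial Q(Y)$. The convex function $Q$ is finite almost everywhere on $\Omega$, and hence everywhere on $\Omega$. Its gradient agrees with that of $P$ almost everywhere, so $Q-P$ is constant on $\Omega$.

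In almost every segment, the rent function $u_s$ thus differs from $P$ by a constant. Take a nonnegative $\varphi\in C_c^\infty(\R^d)$. Strong convexity makes $P+\varepsilon\varphi$ convex for small $\varepsilon>0$. Hence $(u_s+\varepsilon\varphi,\,x_\lambda+\varepsilon\nabla\varphi)$ is a mechanism for the segment. Subtracting the equality in Lemma~\ref{lem:foc}(ii) from the inequality for this mechanism gives $\E_s[\varphi-D\cdot\nabla\varphi]\ge0$. Averaging over segments proves \eqref{eq:regular}. \qed

\section{Regularity}\label{app:regular}

We prove Theorem~\ref{thm:regular} by showing that convex functions attain the infimum of the auxiliary objective over all nonnegative functions of finite energy.

\subsection{The relaxed objective}

In cases (i) and (iii), set $\rho=1$. In case (ii), set $\Gamma=(r\Sigma)^{-1/2}$ and $\rho(y)=1+|\Gamma(y-\mu)|^2$, so that $f$ is proportional to $\rho^{-(r+d)/2}$. Let $m=G/\rho$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(m)$. Define
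\[
 \mathcal E(u,v)=\E[\nabla u(Y)\cdot\nabla v(Y)],\qquad
 g(y)=\rho(y)\Bigl[-y\cdot\nabla\log f(y)-d-\frac1\lambda\Bigr].
\]
In the three cases, respectively,
\begin{equation}\label{eq:g}
 g(y)=
 \begin{cases}
 y^\top\Sigma^{-1}(y-\mu)-d-1/\lambda,\\[2pt]
 (r+d)\,y^\top\Gamma^2(y-\mu)-(d+1/\lambda)\rho(y),\\[2pt]
 \sum_i[\gamma_i(y_i/\sigma_i)^{\gamma_i}-\alpha_i]-1/\lambda .
 \end{cases}
\end{equation}
The functions $\rho$, $g$, and $|y|^2$ belong to $L^2(m)$. In case (ii), this is because each is bounded by a multiple of $\rho$, and $\|\rho\|^2=\E\rho(Y)<\infty$.

Let $\mathcal H$ be the closure of $C_c^\infty(\R^d)$, restricted to $\Omega$, in the norm $(\|u\|^2+\mathcal E(u,u))^{1/2}$. Since $f$ is smooth and positive on $\Omega$, we have $\mathcal H\subset H^1_{\mathrm{loc}}(\Omega)$. The cutoffs and mollifications of Lemma~\ref{lem:nu}, together with $0\le K\le|y|^2/2$ and $|\nabla K|\le2|y|$, show that $K\in\mathcal H$.

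For smooth compactly supported $u$, integration by parts gives $\E[Y\cdot\nabla u-u/\lambda]=\langle g,u\rangle$. There is no boundary term in case (iii), since $y_if(y)$ vanishes at $y_i=0$. The identity extends to $\mathcal H$ by continuity, using $\E|u|\le\|\rho\|\,\|u\|$. Thus, for $u\in\mathcal H$,
\begin{equation}\label{eq:energy}
 \E\Bigl[u+\frac\lambda2|Y-\nabla u|^2\Bigr]=\lambda\,[W+I(u)],
 \qquad I(u):=\frac12\mathcal E(u,u)-\langle g,u\rangle .
\end{equation}

We use the classical correspondence between gradient forms and symmetric diffusions \citep{FOT}. The pair $(\mathcal E,\mathcal H)$ is a Dirichlet form on $L^2(m)$. In particular, $u\in\mathcal H$ implies $u_+\in\mathcal H$ and $\mathcal E(u_+,u_+)\le\mathcal E(u,u)$. For $a>0$ and $h\in L^2(m)$, the resolvent $R_ah$ is the unique element of $\mathcal H$ satisfying
\[
 \mathcal E(R_ah,\varphi)+a\langle R_ah,\varphi\rangle=\langle h,\varphi\rangle
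 \quad\text{for all }\varphi\in\mathcal H .
\]
It satisfies $\|R_ah\|\le\|h\|/a$ and, for almost every $y$,
\begin{equation}\label{eq:resolvent}
 R_ah(y)=\E\int_0^\infty e^{-at}h(Z_t^y)\dd t .
\end{equation}
Here $Z^y$ is the diffusion started at $y$ with generator $\rho(\Delta+\nabla\log f\cdot\nabla)$. In case (iii), its coordinates are independent one-dimensional diffusions, reflected at zero if they reach it.

\subsection{Preservation of convexity}

In cases (i) and (ii), let $\mathcal C$ be the set of convex functions in $L^2(m)$. In case (iii), require in addition that they be nondecreasing in each coordinate on $\Omega=(0,\infty)^d$. The set $\mathcal C$ is a convex cone, and $u\in\mathcal C$ implies $u_+\in\mathcal C$. It is closed, because convex functions that converge almost everywhere on $\Omega$ converge locally uniformly.

By \eqref{eq:g}, $g\in\mathcal C$. In case (ii), its Hessian is $2(r-1/\lambda)\Gamma^2$, which is where we use $\lambda\ge1/r$.

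\begin{lemma}[The resolvent preserves the cone]\label{lem:cone}
In each case, $R_a\mathcal C\subset\mathcal C$ for every $a>0$.
\end{lemma}

\begin{proof}
We construct the diffusions for all starting points from the same shocks. Let $M^0,\dots,M^d$ be independent $d$-dimensional Brownian motions. In cases (i) and (ii), respectively, use
\begin{align*}
 \dd Z&=-\Sigma^{-1}(Z-\mu)\dd t+\sqrt2\dd M^0,\\
 \dd Z&=-(r+d)\Gamma^2(Z-\mu)\dd t+\sqrt2\Bigl(\dd M^0+\sum_{j=1}^d[\Gamma(Z-\mu)]_j\dd M^j\Bigr).
\end{align*}
The second equation has instantaneous covariance $2\rho(Z)$ times the identity and drift $\rho\nabla\log f$, as required. Both equations have affine coefficients, so $Z^y_t$ is almost surely affine in $y$. Hence $h(Z_t^y)$ is convex in $y$ for $h\in\mathcal C$.

In case (iii), consider one coordinate and omit its index. It is the nonnegative solution of
\[
 \dd Z=\theta(Z)\dd t+\sqrt2\dd M+\dd L,\qquad
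 \theta(z)=\frac{\alpha-1}{z}-\frac{\gamma z^{\gamma-1}}{\sigma^\gamma},
\]
where $L$ is nondecreasing and grows only when $Z=0$. The drift is minus the derivative of a convex function, so there is a unique strong solution \citep{Cepa}. The restrictions on $\alpha$ and $\gamma$ make $\theta$ nonincreasing and convex.

Suppose a continuous process $\widehat Z\ge0$ satisfies $\widehat Z_0\ge Z_0$ and $\dd\widehat Z\ge\theta(\widehat Z)\dd t+\sqrt2\dd M$. On any time interval where $Z>\widehat Z$, the process $L$ is constant and
\[
 \dd(Z-\widehat Z)\le[\theta(Z)-\theta(\widehat Z)]\dd t\le0 .
\]
Hence $Z\le\widehat Z$ at all times. Taking $\widehat Z=Z^{y'}$ with $y'\ge y$ shows that $Z_t^y$ is nondecreasing in $y$. By convexity of $\theta$, we may also take $\widehat Z=qZ^y+(1-q)Z^{y'}$ for $q\in(0,1)$ and compare it with $Z^{qy+(1-q)y'}$. This shows that $Z_t^y$ is convex in $y$. Extend $h\in\mathcal C$ to the closed orthant by limits from above. Since $h$ is convex and nondecreasing, so is $y\mapsto h(Z^y_t)$.

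These inequalities are preserved by the integral in \eqref{eq:resolvent}. That integral converges absolutely for almost every $y$, and therefore for every $y\in\Omega$ by convexity. Thus $R_ah\in\mathcal C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regular}}

Fix $n,\delta>0$. The functional
\[
 I(u)+\frac\delta2\|u\|^2+\frac n2\|u_-\|^2,\qquad u_-:=u_+-u,
\]
is continuous, coercive, and strictly convex on $\mathcal H$. Its minimizer $w$ satisfies
\[
 \mathcal E(w,\varphi)+(n+\delta)\langle w,\varphi\rangle=\langle g+nw_+,\varphi\rangle
 \quad\text{for all }\varphi\in\mathcal H .
\]
Thus $w$ is a fixed point of $u\mapsto R_{n+\delta}(g+nu_+)$. This is the Bellman operator for stopping at the arrival times of a Poisson process. It is a contraction on $L^2(m)$ with modulus $n/(n+\delta)$. By Lemma~\ref{lem:cone}, it maps the closed set $\mathcal C$ into itself. Therefore $w\in\mathcal C$.

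It follows that $(w_+,\nabla w_+)$ is a mechanism. For every nonnegative $v\in\mathcal H$, optimality of $K$, identity \eqref{eq:energy}, and optimality of $w$ give
\begin{equation}\label{eq:chain}
\begin{aligned}
 I(K)\le I(w_+)&\le I(w)+\|g\|\,\|w_-\|\\
 &\le I(w)+\frac n2\|w_-\|^2+\frac{\|g\|^2}{2n}
 \le I(v)+\frac\delta2\|v\|^2+\frac{\|g\|^2}{2n}.
\end{aligned}
\end{equation}
Letting $n\to\infty$ and $\delta\downarrow0$ yields $I(K)\le I(v)$. Take $v=K+\varepsilon\varphi$ with $0\le\varphi\in C_c^\infty(\R^d)$. Differentiating \eqref{eq:energy} at $\varepsilon=0$ gives $\ell(\varphi)\ge0$, which is regularity.

Taking $v=K$ in \eqref{eq:chain} shows that the mechanisms $(w_+,\nabla w_+)$ form a minimizing sequence. By the proof of Lemma~\ref{lem:foc}, their allocations converge to $k$ in $L^2(G)$. In case (iii), they are nonnegative, so $k\ge0$. All three families are regular at $\lambda=1/2$, and the last assertion follows from Theorems~\ref{thm:bound} and~\ref{thm:score}. \qed

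\section{Gains, the frontier, and learning}

\subsection{Proof of Corollary~\ref{cor:gain}}

Let $P$ and $\nu$ correspond to $\lambda=1/2$. We first show that $x_{1/2}(Y)\ne x_1(Y)$ with positive probability. Otherwise, the unsegmented rent function has the same gradient as $P$ on $\Omega$, and so equals $P-c$ there for a constant $c$. Participation gives $P\ge c$ on $\overline\Omega$. The equality in Lemma~\ref{lem:foc}(ii) for the unsegmented seller gives $\ell(P)=c$, that is, $\int P\dd\nu=c$. Hence $\nu$ is concentrated on the minimizers of $P$ over $\overline\Omega$. By strict convexity, $\nu$ is a point mass. Lemma~\ref{lem:paths} then concentrates $G$ on one locally Lipschitz curve. Such a curve has Lebesgue measure zero when $d\ge2$, a contradiction.

Put $\Delta=\E|x_{1/2}(Y)-x_1(Y)|^2>0$. Applying \eqref{eq:bound} at $\lambda=1/2$ to the unsegmented market gives $C_1\le C_{1/2}-\Delta$. Applying it at $\lambda=1$ to a consumer-optimal segmentation gives $\Pi_{1/2}\ge\Pi_1+\Delta/2$. \qed

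\subsection{Proof of Corollary~\ref{cor:frontier}}

Every allocation $x_\lambda$ is induced by a segmentation: by Theorem~\ref{thm:score} for $0<\lambda<1$, by $S=Y$ at $\lambda=0$, and by a constant label at $\lambda=1$. Apply \eqref{eq:bound} at $\lambda$ to the segmentation for $\lambda'$, reverse their roles, and add. Since $J_\lambda=\CS+\Pi-\lambda(\CS+2\Pi)$ and $0\le\CS+2\Pi\le2W$, we obtain
\[
 \E|x_\lambda(Y)-x_{\lambda'}(Y)|^2\le2W|\lambda-\lambda'| .
\]
The payoff path is therefore continuous and covers every profit in $[\Pi_1,W]$. No segmentation yields a profit outside this interval.

For $\lambda<1$, a segmentation with profit $\Pi_\lambda$ has $\CS\le C_\lambda$ by \eqref{eq:bound}. A segmentation with profit $\Pi_1$ attains $\overline J_1$, so it induces $x_1$ and gives $\CS=C_1$.

Points with $\lambda<1/2$ maximize an objective with two positive weights. The point with $\lambda=1/2$ is the only payoff pair that maximizes consumer surplus. All these points are thus Pareto efficient. An attainable pair with $\Pi\ge\Pi_{1/2}$ is weakly dominated by such a point with the same profit. Any other pair is dominated by $(C_{1/2},\Pi_{1/2})$. \qed

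\subsection{The standard normal example}

Let $K(0)=0$ and $\nabla K(y)=(1-1/(\lambda|y|^2))_+\,y$. This function is convex, and the associated distortion is $D(y)=\min\{\lambda,|y|^{-2}\}\,y$. Integration by parts represents $\ell$ by the density
\[
 f+\operatorname{div}(fD)=(1+2\lambda-\lambda|y|^2)\,f(y)\,1_{\{\lambda|y|^2<1\}} .
\]
This density is nonnegative and vanishes where $K>0$. Because $\Omega=\R^2$, the rent function of any mechanism extends to a convex function in $\mathcal L$. The approximation in Lemma~\ref{lem:nu} thus verifies the conditions of Lemma~\ref{lem:foc}(ii), which proves \eqref{eq:example}.

The variable $|Y|^2/2$ is exponential with mean one. Writing $E_1(z)=\int_z^\infty t^{-1}e^{-t}\dd t$, integration gives
\begin{align*}
 C_{1/2}&=\tfrac12-\tfrac12E_1(1), &
 \Pi_{1/2}&=\tfrac14+\tfrac1{2e}+\tfrac14E_1(1),\\
 C_1&=e^{-1/2}-\tfrac12E_1(\tfrac12), &
 \Pi_1&=\tfrac12e^{-1/2}+\tfrac14E_1(\tfrac12).
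\end{align*}
Unsegmented participation is $\Pr(|Y|>1)=e^{-1/2}$.

\subsection{Proof of Proposition~\ref{prop:learning}}

Let $G$ be the distribution of $Y$, and put $\xi=V-Y$, which has mean zero and is independent of $Y$. Let $(K,k)$ solve \eqref{eq:aux} for $H$, defined on all of $\R^d$. The averages $\overline K(y)=\E K(y+\xi)$ and $\overline k(y)=\E k(y+\xi)$ form a mechanism for $G$. Since $Y-\overline k(Y)=\E[V-k(V)\mid Y]$, Jensen's inequality gives
\[
 A_\lambda(G)\le\E\Bigl[\overline K(Y)+\frac\lambda2|Y-\overline k(Y)|^2\Bigr]
 \le\E\Bigl[K(V)+\frac\lambda2|V-k(V)|^2\Bigr]=A_\lambda(H).
\]
Also $\E|Y|^2\le\E|V|^2$ and $1-2\lambda\ge0$. The bound of Theorem~\ref{thm:bound} for $G$ is therefore at most the bound for $H$. The latter is attained under full revelation by Theorem~\ref{thm:score}. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}

Write $a=(1,1)$, $b=(4,2)$, and $c=(4,6)$. Set $K=0$ at all three types, with $k_a=(0,0)$, $k_b=(4,0)$, and $k_c=(4,6)$. This is a mechanism. At $\lambda=1/2$, its distortions are
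\[
 D_a=(\tfrac12,\tfrac12)=\tfrac1{12}(b-a)+\tfrac1{12}(c-a),\qquad
 D_b=(0,1)=\tfrac14(c-b),\qquad D_c=0 .
\]
For any mechanism $(u,x)$, the incentive and participation constraints give
\[
 D_a\cdot x_a+D_b\cdot x_b
 \le\frac{u_b-u_a}{12}+\frac{u_c-u_a}{12}+\frac{u_c-u_b}{4}
 \le u_a+u_b+u_c .
\]
Both ends are zero for $(K,k)$. By Lemma~\ref{lem:foc}(ii), it solves \eqref{eq:aux}, and $A_{1/2}(G)=(2+4+0)/12=1/2$.

Suppose a segmentation gives $\CS=1/2$. By Theorem~\ref{thm:bound}, almost every segment assigns $x_a=(\frac12,\frac12)$ and $x_b=(4,1)$ whenever these types are present. Take such a segment containing $a$. The seller's program there has finitely many linear constraints. Its Kuhn--Tucker condition for $x_a$ expresses $a-x_a=(\frac12,\frac12)$ as a nonnegative combination of the vectors $y-a$, over types $y$ in the segment who are indifferent to $a$'s contract. Neither $b-a=(3,1)$ nor $c-a=(3,5)$ is parallel to $a-x_a$. Both $b$ and $c$ must therefore be present and indifferent, so $u_b=u_a+2$ and $u_c=u_a+4$. But type $c$ can obtain $u_b+x_b\cdot(c-b)=u_a+6$ from $b$'s contract, a contradiction. \qed

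\end{document}
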